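# Heckman's Correction Holds up to Trimming under Log-Concavity: Bounds on Gender Gaps by Type

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a threshold-crossing sample selection model with a binary instrument. We replace Heckman's joint normality of the wage and the latent selection index by joint log-concavity. We prove that, for any three ordered types of individuals, Heckman's linear relation between their mean wages holds exactly for a subgroup of the middle type. The share of this subgroup depends only on the employment rates and the link function, and it is the best possible share for every link. This gives closed-form bounds on the gender gap for all five types of Sun, Zhao and Poskitt (2024), with no restriction on the support of wages or the sign of selection. Wider bounds hold when the link is unknown. When employment rates stay away from zero and one, the identified set for the gap among women who work when childless has a diameter of second order in the differences between these rates, whereas Lee's bounds are at least of first order. The second order is exact at smooth, strictly log-concave distributions.

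## 1 Introduction

Wages are seen only for those who work, so a measure of the gender gap requires a position on selection. One approach, due to Heckman (1979), assumes that the wage and the propensity to work are jointly normal and obtains a number. Another, due to Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009), leaves their dependence free and obtains bounds by trimming. In this study we show how the two fit together. Under log-concavity, Heckman's formula is exact for a known share of individuals, and only the remainder has to be trimmed.

Our starting point is Sun, Zhao and Poskitt (2024). They add an instrument for selection, the presence of young children, to Lee's model. The instrument divides the population into five types, and they bound the gap for each. Their aim is to turn the exclusion restriction into narrower bounds without a parametric distribution. As we explain in Section 2.1, their basic assumptions leave two obstacles. For the types whose women work, the intersection over instrument values always returns the ordinary Lee bound. For the other types, the gap is unbounded unless the support of wages is restricted. The difficulty is that nothing connects the wages of one type with those of the next.

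Parametric methods supply such a connection. Mulligan and Rubinstein (2008) use normality, and Maasoumi and Wang (2019) use a Frank copula in the model of Arellano and Bonhomme (2017). Olsen (1980) and Brinch, Mogstad and Wiswall (2017) take the mean outcome to be linear in the latent index. Kline and Walters (2019) show that control function estimators of this kind agree on compliers but can differ when they extrapolate. We bound the extrapolation error.

Partial identification methods do without linearity. Huber and Mellace (2015) bound effects for several strata. Marx (2020) gives the sharp bounds in the latent index model, which are infinite for unbounded outcomes outside the range of the instrument; see also Tan, Blanchet and Syrgkanis (2026). Blundell et al. (2007) and Sun, Zhao and Poskitt (2024) tighten bounds by assuming positive selection. Mogstad, Santos and Torgovitsky (2018) allow the researcher to impose shape restrictions on the conditional mean. In contrast, we derive a restriction on the conditional mean from log-concavity, a condition that Heckman and Honoré (1990) made familiar in selection models. It involves no sign and no tuning constant.

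Our tools come from convex geometry. We use the theorem of Prékopa (1973) and a quantile parametrization that goes back to Henstock and Macbeath (1953). The closest mathematical results are the inequalities of Grünbaum (1960) type for sections through the centroid, due to Meyer et al. (2017) and Myroshnychenko, Stephen and Zhang (2017). The former also use log-concave tail integrals and exponential densities on an epigraph. Those papers concern the centroid of the whole distribution. To our knowledge, our inequality between three types, with its optimal share for each link, is new.

We obtain three main findings. Firstly, Theorem 2.1 gives the largest share of a middle type that must lie on Heckman's line. For marginal workers, placed between all workers and all nonworkers, the share is $e^{-1/2}\approx0.61$ under a probit link at every employment rate. It is at least $1/e$ under any log-concave link.

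Secondly, the theorem gives finite closed-form bounds for all five types and for the population. It also bounds the average effect of an endogenous treatment with a binary instrument. Versions hold for an unknown link and for Student-type tails.

Thirdly, Theorem 4.3 shows that, for employment rates away from zero and one, the instrument now changes the order of the identified set for the gap among women who work when childless.

Log-concavity is a real restriction: it excludes, for instance, mass points in wages. Also, we do not claim that our closed-form bounds equal the identified set at every distribution. The senses in which they are optimal are those of Theorems 2.1(b) and 4.3.

Section 2 presents the model and the bounds, and Section 3 treats estimation. Section 4 weakens the assumptions and studies the width of the bounds. Section 5 gives a numerical illustration and Section 6 concludes. Proofs are in the Appendix.

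## 2 The Basic Model

Let $D=1$ denote men, $Z=1$ the presence of young children, $S$ employment, and $Y^*$ the log wage. The researcher observes $(D,Z,S,Y)$, where
$$S=1[V<h(D,Z)],\qquad Y^*=\psi(D,U),\qquad Y=SY^*.$$
The potential wages are $Y^*(d)=\psi(d,U)$. Covariates are handled by conditioning all assumptions and results on them.

**Assumption 1.** $(D,Z)\perp(U,V)$, each value of $(D,Z)$ has positive probability, and $V$ is uniform on $(0,1)$.

**Assumption 2.** The employment rates $p_1=h(0,1)$, $p_2=h(0,0)$, $p_3=h(1,0)$ and $p_4=h(1,1)$ satisfy $0<p_1<p_2<p_3<p_4<1$.

This is the basic model of Sun, Zhao and Poskitt (2024) with all five types present.

### 2.1 Types and Observed Distributions

A *type* is an interval of values of $V$ of positive length. We keep the labels of those authors.

| Type | Interval | Women work | Men work |
|---|---|---|---|
| 1 | $(0,p_1)$ | always | always |
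| 2 | $(p_1,p_2)$ | if $Z=0$ | always |
| 4 | $(p_2,p_3)$ | never | always |
| 12 | $(p_3,p_4)$ | never | if $Z=1$ |
| 16 | $(p_4,1)$ | never | never |

For a type $T$, let $\pi_T$ be its length. Define $F_T^d=\Pr(Y^*(d)\in\cdot\,,V\in T)$ and $\mu_T^d=E[Y^*(d)\mid V\in T]$. The gap for $T$ is $\mu_T^1-\mu_T^0$. We drop $d$ when a statement applies to either gender.

A *subgroup* is defined by an inclusion probability that may depend on the wage and on $V$. The total wage of a subgroup of $T$ with mass $r\in(0,\pi_T]$ ranges between
$$R_T^-(r)=\sup_t\Big\{rt-\int(t-y)_+\,dF_T\Big\}\quad\text{and}\quad R_T^+(r)=\inf_t\Big\{rt+\int(y-t)_+\,dF_T\Big\};$$
see Rockafellar and Uryasev (2000). Its mean wage therefore ranges over Lee's interval of trimmed means,
$$\mathcal L_T(r)=\big[R_T^-(r)/r,\ R_T^+(r)/r\big].$$

The cell $(D,Z)=(d,z)$ reveals $F^d_{(0,h(d,z))}$. By subtraction, as in Imbens and Rubin (1997), the data identify
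$$F_1^0,\quad F_2^0,\quad F_P^1,\quad F_{12}^1,$$
where $P=(0,p_3)$ pools Types 1, 2 and 4. In particular, $\mu_{12}^1$ is point identified and need not be trimmed.

For $T\subset P$, the basic bound on $\mu_T^1$ is $\mathcal L_P(\pi_T)$. Every subgroup of $P$ is a subgroup of $(0,p_4)$, so the bound from $Z=1$ contains this one and adds nothing. The means $\mu_4^0,\mu_{12}^0,\mu_{16}^0$ and $\mu_{16}^1$ are unrestricted.

### 2.2 Log-Concavity and Heckman's Line

**Assumption 3.** (Log-concavity) There is a distribution function $G$, the *link*, such that with $W=G^{-1}(V)$ the pair $(Y^*(d),W)$ has a log-concave density on $\mathbb R^2$ for $d=0,1$.

Heckman's model is the bivariate normal case. The assumption also holds when $W$ is a reservation wage minus a wage offer and these two variables are jointly log-concave. It allows skewness, heteroskedasticity and nonmonotone selection.

The density of $W$ is log-concave, and we write it as $g=e^{-\varphi}$ with $\varphi$ convex. Until Section 4.1 we treat $G$ as known, as in a probit or logit first stage. For each type put
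$$w_T=E[W\mid V\in T],\qquad \varphi_T=E[\varphi(W)\mid V\in T].$$
Under normality, $w_T$ is a generalized inverse Mills ratio and the points $(w_T,\mu_T)$ lie on a line. Heckman's correction extends this line to the unobserved types.

Take disjoint types $A<B<C$, ordered from left to right and not necessarily adjacent. Define
$$\Lambda(w)=\frac{w-w_A}{w_C-w_A},\qquad \ell(w)=(1-\Lambda(w))\varphi_A+\Lambda(w)\varphi_C,$$
$$r=\int_{G^{-1}(B)}e^{-\ell(w)}\,dw,\qquad \lambda=\frac1r\int_{G^{-1}(B)}\Lambda(w)e^{-\ell(w)}\,dw. \tag{1}$$
The numbers $r$ and $\lambda$ do not involve wages.

**Theorem 2.1.** (Three types) *Suppose Assumption 3 holds.*

*(a) We have $0<r\le\pi_B$ and $0<\lambda<1$. Type $B$ contains a subgroup of mass $r$ whose mean of $W$ is $(1-\lambda)w_A+\lambda w_C$ and whose mean wage is $(1-\lambda)\mu_A+\lambda\mu_C$. In particular,*
$$(1-\lambda)\mu_A+\lambda\mu_C\in\mathcal L_B(r). \tag{2}$$

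*(b) For every log-concave link and all $A<B<C$, each endpoint in (2) is attained by a distribution that satisfies Assumption 3 with that link. In these examples, no subgroup of $B$ with mass above $r$ has mean wage $(1-\lambda')\mu_A+\lambda'\mu_C$ for any $\lambda'$.*

The share $r/\pi_B$ is governed by the curvature of $\varphi$. For a uniform or exponential link it equals one, and Heckman's line is exact; this is the equality case of the Prékopa–Leindler inequality (Dubuc, 1977). For the probit link, if $A,B,C$ partition $(0,1)$ and $B$ shrinks to any interior point, the share tends to $e^{-1/2}$. When all three types are observed, (2) is a testable restriction.

### 2.3 Derivation of Bounds

Theorem 2.1 can be used in three ways. Arithmetic on intervals has its usual meaning.

**Corollary 2.2.** *Under Assumptions 1–3, with $(r,\lambda)$ given by (1):*

*(a) For extrapolation to the right,*
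$$\mu_C\in\mu_A+\frac{\mathcal L_B(r)-\mu_A}{\lambda}.$$

*(b) If $A$ and $B$ lie in a type $Q$, then*
$$\mu_A\in\frac{(\pi_A+r)\,\mathcal L_Q(\pi_A+r)-r\lambda\mu_C}{\pi_A+r(1-\lambda)}.$$

*(c) If $B$ lies in a type $Q$, then*
$$\mu_B\in\frac{r\{(1-\lambda)\mu_A+\lambda\mu_C\}+(\pi_B-r)\,\mathcal L_Q(\pi_B-r)}{\pi_B},$$
*where the last term in the numerator is zero if $r=\pi_B$.*

Part (b) shows the gain over Lee's method. When $Q=A\cup B$, Lee trims the mass $\pi_B$, while we trim only $\pi_B-r$.

The following choices cover every mean that is not point identified. In parts (b) and (c) we take $Q=P$.

| Mean | Part | $(A,B,C)$ |
|---|---|---|
| Women of Type $T\in\{4,12,16\}$ | (a) | $(1,\,2,\,T)$ |
| Men of Type 16 | (a) | $(P,\,12,\,16)$ |
| Men of Type 1 | (b) | $(1,\,2\cup4,\,12)$ |
| Men of Types $1\cup2$ | (b) | $(1\cup2,\,4,\,12)$ |
| Men of Type 2 | (c) | $(1,\,2,\,12)$ |

In the last row we insert the bounds for $\mu_1^1$. Men of Type 4 are bounded through $\pi_4\mu_4^1=p_3\mu_P^1-p_2\mu_{1\cup2}^1$. Subtracting the bounds for women from those for men gives finite bounds on all five gaps. Taking $C=(p_2,1)$ in the first row gives bounds on the population gap. Each interval may be intersected with the basic one.

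### 2.4 Bounds with an Endogenous Treatment

The same theorem applies to the model with always-takers, compliers and never-takers.

**Corollary 2.3.** *Let a treatment be $1[V<p(Z)]$, with $V$ uniform, $Z$ binary and independent of $(Y^*(0),Y^*(1),V)$, and $0<p(0)<p(1)<1$. Suppose the realized outcome is always observed and Assumption 3 holds. Let $A=(0,p(0))$, $B=(p(0),p(1))$ and $C=(p(1),1)$. Then the two missing means satisfy*
$$\mu_C^1\in\mu_A^1+\frac{\mathcal L_B^1(r)-\mu_A^1}{\lambda},\qquad \mu_A^0\in\mu_C^0+\frac{\mathcal L_B^0(r)-\mu_C^0}{1-\lambda}.$$
*The resulting bounds on the average treatment effect are finite, and each is attained by some distribution in the model.*

## 3 Estimation and Inference

We estimate each $p_j$ by a sample employment rate and insert these rates in (1). We estimate each identified $F_T^d$ by an empirical sub-distribution or by a difference of two. Substituting in $R_T^\pm$ and in Corollary 2.2 gives $\widehat{LB}$ and $\widehat{UB}$. No density has to be estimated.

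**Theorem 3.1.** (Consistency and asymptotic normality) *Suppose Assumptions 1–3 hold with a known link, the $n$ observations are i.i.d., and $r<\pi_B$ in each triple used. For each gap in Section 2.3, before any intersection with the basic bounds, $\sqrt n(\widehat{LB}-LB,\widehat{UB}-UB)$ converges to a centered normal vector. Its covariance follows by the delta method from the expansion*
$$\widehat R_T^+(\hat s)-R_T^+(s)=t^+(\hat s-s)+\int(y-t^+)_+\,d(\widehat F_T-F_T)+o_p(n^{-1/2}) \tag{3}$$
*and its analogue for $R_T^-$. Here $s\in(0,\pi_T)$ is the relevant mass, $\hat s$ is its estimator, and $F_T((t^+,\infty))=s$.*

Pointwise confidence intervals follow as in Imbens and Manski (2004).

## 4 Weaker Assumptions and the Width of the Bounds

### 4.1 An Unknown Link

We now bound $(r,\lambda)$ using only the employment rates. For $u\in B$ define
$$\alpha(u)=E\Big[\log\frac uV\,\Big|\,V\in A\Big],\qquad \tilde\alpha(u)=E\Big[\log\frac{1-V}{1-u}\,\Big|\,V\in A\Big],$$
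$$\gamma(u)=E\Big[\log\frac{1-u}{1-V}\,\Big|\,V\in C\Big],\qquad \tilde\gamma(u)=E\Big[\log\frac Vu\,\Big|\,V\in C\Big].$$
Put $\Lambda^-=\tilde\alpha/(\tilde\alpha+\gamma)$ and $\Lambda^+=\alpha/(\alpha+\tilde\gamma)$, and let
$$\kappa=\max_{x\in\{\Lambda^-,\Lambda^+\}}\{(1-x)\alpha+x\gamma\},\qquad r_0=\int_Be^{-\kappa}\,du,\qquad \lambda^\pm=\frac1{r_0}\int_B\Lambda^\pm e^{-\kappa}\,du.$$

**Theorem 4.1.** *Suppose Assumption 3 holds for some link. Then Theorem 2.1(a) and the inclusions in Corollaries 2.2 and 2.3 hold with $r_0$ in place of $r$ and some $\lambda\in[\lambda^-,\lambda^+]\subset(0,1)$. If $A,B,C$ partition $(0,1)$ and $B$ shrinks to an interior point, then $r_0/\pi_B\to1/e$. No larger limiting share is valid for all links.*

Taking the union over $\lambda\in[\lambda^-,\lambda^+]$ gives finite bounds that use no parametric component.

### 4.2 Heavier Tails

The next result includes the bivariate Student model with $\nu>1$ degrees of freedom, studied by Marchenko and Genton (2012).

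**Theorem 4.2.** *Fix $\nu>1$. Replace log-concavity of the joint density $f$ by convexity of $f^{-1/(\nu+2)}$. Set $\varphi=g^{-1/(\nu+1)}$, and replace $e^{-\ell}$ in (1) by $\ell^{-(\nu+1)}$. Then Theorem 2.1(a) and Corollary 2.2 hold, and each endpoint in (2) is attained in this class.*

### 4.3 The Width of the Bounds

Let $\theta=\mu^1_{1\cup2}-\mu^0_{1\cup2}$ be the gap among women who work when they have no young children. Let $\sigma$ be the standard deviation of men's wages in $P$.

Under the basic assumptions, the bounds on $\theta$ have length at least $\pi_4/p_2$ times the length of $\mathcal L_P(p_3/2)$, provided $\pi_4\le p_3/2$. They are thus at least of first order in $\pi_4$. Under log-concavity the relevant quantity is
$$\omega=\pi_4(\pi_4+\pi_{12}).$$
Call a density on $\mathbb R^2$ *regular* if it is positive and its negative logarithm is $C^2$ with a positive definite Hessian everywhere. Nondegenerate normal densities are regular.

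**Theorem 4.3.** *Suppose Assumptions 1–3 hold and all employment rates lie in $[\varepsilon,1-\varepsilon]$.*

*(a) Even with the link unknown, the identified set for $\theta$ has diameter at most $K\sigma\omega$. With the link known, the interval from Corollary 2.2(b) has length at most $K\sigma\omega\log(e/\omega)$. The constant $K$ depends only on $\varepsilon$.*

*(b) If $(Y^*(1),W)$ has a regular density, then even with the link known, the identified set for $\theta$ has diameter at least $k\omega$. The constant $k>0$ depends only on that density and $\varepsilon$.*

*(c) Let the instrument take more values, in place of Assumption 2. Suppose four consecutive employment rates of men, $u_0<u_1<u_2<u_3$, have equal spacing $\eta$, and let $p$ lie in the middle half of $(u_1,u_2)$. If the link is known and $\varphi$ is $C^2$, Corollary 2.2(c) bounds $E[Y^*(1)\mid V<p]$ in an interval of length at most $K\sigma'\eta^3\log(e/\eta)$. Here $\sigma'$ is the standard deviation of men's wages in $(u_1,u_2)$, and $K$ depends only on $G$ and $\varepsilon$. If the density is regular, the identified set has diameter at least $k\eta^3$, with $k$ as in (b).*

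At regular distributions, then, the closed-form bounds for these two parameters have the optimal order up to a logarithmic factor.

## 5 Numerical Illustration

We take employment rates $(p_1,\dots,p_4)=(0.60,0.70,0.82,0.90)$. We let log wages be normal, with the same variance for both genders, and independent of $V$. The table reports approximate half-widths of the bounds on the gap, in units of the wage standard deviation. These are population calculations, not estimates.

| Type | Basic assumptions | Log-concave, probit link | Log-concave, unknown link |
|---|---|---|---|
| 1 | 0.45 | 0.19 | 0.32 |
| 2 | 1.66 | 0.81 | 1.26 |
| $1\cup2$ | 0.27 | 0.09 | 0.16 |
| 4 | $\infty$ | 0.97 | 2.1 |
| 12 | $\infty$ | 0.98 | 2.5 |
| 16 | $\infty$ | 3.2 | 9.3 |
| Population | $\infty$ | 0.47 | 1.15 |

For Types $1\cup2$ and the probit link, $r/\pi_4\approx0.755$. We therefore trim 3.6% of the men in $P$ where Lee's method trims 14.6%, and the interval is a third as wide. The bounds remain wide for types far from the observed margins, especially when the link is unknown.

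## 6 Conclusion

Under joint log-concavity, Heckman's line passes exactly through a subgroup of every intermediate type, and we have found the optimal size of that subgroup for each link. This gives the exclusion restriction a role that it lacks in the basic model. It narrows the bounds for types whose women work, and it extends finite bounds to types whose women do not. An exact description of the identified set at every observed distribution remains open.

## References

Arellano, M. and S. Bonhomme (2017). Quantile selection models with an application to understanding changes in wage inequality. *Econometrica* 85, 1–28.

Blundell, R., A. Gosling, H. Ichimura and C. Meghir (2007). Changes in the distribution of male and female wages accounting for employment composition using bounds. *Econometrica* 75, 323–363.

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica* 6, 111–136.

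Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125, 985–1039.

Dubuc, S. (1977). Critères de convexité et inégalités intégrales. *Annales de l'Institut Fourier* 27, 135–165.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10, 1257–1261.

Heckman, J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

Heckman, J. and B. Honoré (1990). The empirical content of the Roy model. *Econometrica* 58, 1121–1149.

Henstock, R. and A. Macbeath (1953). On the measure of sum-sets (I). *Proceedings of the London Mathematical Society* (3) 3, 182–194.

Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Huber, M. and G. Mellace (2015). Sharp bounds on causal effects under sample selection. *Oxford Bulletin of Economics and Statistics* 77, 129–151.

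Imbens, G. and C. Manski (2004). Confidence intervals for partially identified parameters. *Econometrica* 72, 1845–1857.

Imbens, G. and D. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64, 555–574.

Kline, P. and C. Walters (2019). On Heckits, LATE, and numerical equivalence. *Econometrica* 87, 677–696.

Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30, 307–358.

Maasoumi, E. and L. Wang (2019). The gender gap between earnings distributions. *Journal of Political Economy* 127, 2438–2504.

Marchenko, Y. and M. Genton (2012). A Heckman selection-$t$ model. *Journal of the American Statistical Association* 107, 304–317.

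Marx, P. (2020). Sharp bounds in the latent index selection model. arXiv:2012.02390.

Meyer, M., F. Nazarov, D. Ryabogin and V. Yaskin (2017). Generalized Grünbaum inequality. arXiv:1706.02373.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86, 1589–1619.

Mulligan, C. and Y. Rubinstein (2008). Selection, investment, and women's relative wages over time. *Quarterly Journal of Economics* 123, 1061–1110.

Myroshnychenko, S., M. Stephen and N. Zhang (2017). Grünbaum's inequality for sections. arXiv:1711.00998.

Olsen, R. (1980). A least squares correction for selectivity bias. *Econometrica* 48, 1815–1820.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34, 335–343.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.

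Sun, X., X. Zhao and D. S. Poskitt (2024). Partially identified heterogeneous treatment effect with selection: An application to gender gaps. arXiv:2410.01159.

Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Zhang, J. and D. Rubin (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28, 353–368.

## Appendix: Proofs

We fix a gender and write $Y$ for its potential wage. Let $f$ be the upper semicontinuous density of $(Y,W)$, let $I$ be the interior of the support of $W$, and put $m(w)=E[Y\mid W=w]$. Since $U$ may be the pair of potential wages, the laws of $(Y^*(0),V)$ and $(Y^*(1),V)$ can be chosen separately in all examples.

We use two published facts.

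- Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, each $F_T$ has a log-concave density.
- A log-concave variable $X$ with standard deviation $s$ has density at most $1/s$ and satisfies $\Pr(|X-EX|>ts)\le e^{1-t}$ for $t\ge1$ (Lovász and Vempala, 2007, Section 5).

Log-concave densities have finite moments and finite entropy, so $w_T$, $\varphi_T$ and $\mu_T$ are finite.

### A.1 Concavity of Trimmed Means

Let $\mathcal E=\{(k,w):w\in I,\ k\ge\varphi(w)\}$, which is convex. For $(k,w)\in\mathcal E$, let $m^+(k,w)$ be the mean of the top fraction $e^{\varphi(w)-k}$ of the law of $Y$ given $W=w$. Let $m^-(k,w)$ be the mean of the bottom fraction of the same size. Both equal $m(w)$ when $k=\varphi(w)$.

**Lemma A.1.** *On $\mathcal E$, the function $m^+$ is concave and $m^-$ is convex.*

*Proof.* The function $\Gamma(y,w)=\int f(x,w)1[x\ge y]\,dx$ is a marginal of a log-concave function of $(x,y,w)$, so it is log-concave. For $k>\varphi(w)$ put
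$$H(k,w)=\max\{y:\Gamma(y,w)\ge e^{-k}\}.$$
This is the conditional quantile with upper tail probability $e^{\varphi(w)-k}$. Its hypograph is cut out by the convex constraint $-\log\Gamma(y,w)\le k$, so $H$ is concave.

Let $\xi$ be standard exponential, so that $e^{-\xi}$ is uniform. For $(k,w)\in\mathcal E$, the variable $H(k+\xi,w)$ has the law of the top fraction $e^{\varphi(w)-k}$. Thus $m^+(k,w)=E\,H(k+\xi,w)$ is an average of concave functions. Replacing $Y$ by $-Y$ gives the claim for $m^-$. ∎

### A.2 Proof of Theorem 2.1

(a) Fix $w\in G^{-1}(B)$, so that $0<\Lambda(w)<1$. Draw $W'$ from the law of $W$ given $V\in A$ with probability $1-\Lambda(w)$, and from its law given $V\in C$ otherwise.

The point $(\varphi(W'),W')$ lies in $\mathcal E$ and has mean $(\ell(w),w)$. Hence $\ell(w)\ge\varphi(w)$, which gives $r\le\pi_B$. At this random point, $m^+$ and $m^-$ both equal $m(W')$. Jensen's inequality and Lemma A.1 give
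$$m^-(\ell(w),w)\ \le\ (1-\Lambda(w))\mu_A+\Lambda(w)\mu_C\ \le\ m^+(\ell(w),w). \tag{4}$$

Form a subgroup of $B$ by keeping the top fraction $e^{\varphi(w)-\ell(w)}$ at each $w$. Its $W$-density is $e^{-\ell}$, so it has mass $r$ and the stated mean of $W$. Integrating (4) against $e^{-\ell}/r$ shows that its mean wage is at least $(1-\lambda)\mu_A+\lambda\mu_C$.

Keeping the bottom fractions gives a subgroup with the same $W$-density and a mean wage of at most this value. A convex combination of the two inclusion probabilities gives equality.

(b) Let $Y=\varphi(W)-\ell(W)+\xi$, where $\xi$ is standard exponential and independent of $W$. The joint density is
$$e^{-y-\ell(w)}\,1[y\ge\varphi(w)-\ell(w)].$$
It is log-concave because $\ell$ is affine and $\varphi$ is convex. Since $\ell(w_A)=\varphi_A$ and $\ell(w_C)=\varphi_C$, we have $\mu_A=\mu_C=1$.

On $G^{-1}(B)$ we have $\varphi\le\ell$. Therefore $\Pr(Y>y,V\in B)=re^{-y}$ for $y\ge0$. The top mass $r$ of type $B$ is thus $\{Y>0\}$, and its mean is 1. This attains the upper endpoint. Every subgroup of larger mass has mean below 1, whereas $(1-\lambda')\mu_A+\lambda'\mu_C=1$ for every $\lambda'$. The variable $-Y$ attains the lower endpoint. ∎

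*The probit share.* In the limit, let $A=\{W<c\}$ and $C=\{W>c\}$, and put $a=c-w_A$ and $b=w_C-c$. Integration by parts gives
$$E[(W-c)^2\mid A]=1+ca,\qquad E[(W-c)^2\mid C]=1-cb.$$
The weights of $A$ and $C$ at $w=c$ are $b/(a+b)$ and $a/(a+b)$. Hence $\ell(c)-\varphi(c)=\tfrac12E(W'-c)^2=\tfrac12$.

### A.3 Proofs of Corollaries 2.2 and 2.3

Let $B^*$ be the subgroup in Theorem 2.1(a). Part (a) of Corollary 2.2 rearranges (2).

For (b), the union of $A$ and $B^*$ is a subgroup of $Q$ with mass $\pi_A+r$. Its total wage is $\{\pi_A+r(1-\lambda)\}\mu_A+r\lambda\mu_C$, and its mean wage lies in $\mathcal L_Q(\pi_A+r)$.

For (c), the complement of $B^*$ in $B$ is a subgroup of $Q$ with mass $\pi_B-r$.

In Corollary 2.3, the data identify $F_A^1,F_B^1,F_B^0$ and $F_C^0$. Solve (2) for $\mu_C^1$ and for $\mu_A^0$. To attain the upper bound on the effect, take $Y^*(1)=-Y^*(0)$ equal to the variable $Y$ in the proof of Theorem 2.1(b). Reversing the signs attains the lower bound. ∎

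### A.4 Proof of Theorem 3.1

The maps $G^{-1}$ and $\varphi\circ G^{-1}$ are continuous and integrable on $(0,1)$, and $G^{-1}$ is $C^1$. So $r$ and $\lambda$ are $C^1$ functions of the employment rates. Each endpoint is then a $C^1$ function of these rates, of identified means, and of finitely many $R_T^\pm(s)$ with $0<s<\pi_T$. By the central limit theorem and the delta method, it suffices to prove (3).

Let $\Psi(t)=st+\int(y-t)_+\,dF_T$, and let $\widehat\Psi$ be its estimate. The derivative $\Psi'(t)=s-F_T((t,\infty))$ is nondecreasing. It has a unique zero $t^+$, because the density of $F_T$ is positive inside its interval of support.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_t|\widehat\Psi'-\Psi'|=O_p(n^{-1/2})$, using right derivatives. Thus, with probability tending to one, $\widehat\Psi$ has a minimizer $\hat t$, and $\hat t\to_pt^+$. Moreover,
$$(\widehat\Psi-\Psi)(\hat t)\le\widehat\Psi(\hat t)-\Psi(t^+)\le(\widehat\Psi-\Psi)(t^+).$$
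The outer terms differ by at most $|\hat t-t^+|\sup|\widehat\Psi'-\Psi'|=o_p(n^{-1/2})$. This proves (3). The argument for $R_T^-$ is symmetric. ∎

### A.5 Proof of Theorem 4.1

Put $J(u)=g(G^{-1}(u))$. Both $G$ and $1-G$ are log-concave, so $J(u)/u$ is nonincreasing and $J(u)/(1-u)$ is nondecreasing. For $t<u$ it follows that
$$\frac{1-u}{1-t}\le\frac{J(u)}{J(t)}\le\frac ut, \tag{5}$$
and the inequalities are reversed for $t>u$.

Fix $u\in B$ and $w=G^{-1}(u)$. Taking logarithms and averaging gives
$$\varphi_A-\varphi(w)\le\alpha(u),\qquad \varphi_C-\varphi(w)\le\gamma(u).$$
Since $(G^{-1})'=1/J$, integrating (5) gives
$$(1-u)\tilde\alpha\le J(u)(w-w_A)\le u\alpha,\qquad u\tilde\gamma\le J(u)(w_C-w)\le(1-u)\gamma.$$
Hence $(w-w_A)/(w_C-w)$ lies in $[\tilde\alpha/\gamma,\ \alpha/\tilde\gamma]$. We conclude that
$$\Lambda^-(u)\le\Lambda(w)\le\Lambda^+(u),\qquad \ell(w)-\varphi(w)\le\kappa(u). \tag{6}$$

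Now thin the top and bottom subgroups of Section A.2 at random, so that each keeps the fraction $e^{-\kappa(u)}$ at $V=u$. This is possible by (6), and it leaves their conditional means unchanged. The rest of that proof applies with mass $r_0$ and
$$\lambda=r_0^{-1}\int_B\Lambda(G^{-1}(u))e^{-\kappa(u)}\,du\in[\lambda^-,\lambda^+].$$

When the types partition $(0,1)$ and $B$ shrinks to $p$, both $\alpha$ and $\gamma$ tend to 1 uniformly on $B$. So $r_0/\pi_B\to1/e$.

Finally, take the link with $g(w)=e^{w/p}$ for $w<0$ and $g(w)=e^{-w/(1-p)}$ for $w\ge0$. Then $\varphi_A,\varphi_C\to1$ and $\varphi\to0$ on $G^{-1}(B)$, so $r/\pi_B\to1/e$. Theorem 2.1(b) shows that no larger share is valid. ∎

### A.6 Proof of Theorem 4.2

We use the following result of Borell (1975). If a function has a convex $-1/(\nu+2)$ power, its integral over one coordinate has a convex $-1/(\nu+1)$ power. Thus $\varphi$ and $\Gamma^{-1/(\nu+1)}$ are convex.

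The convex function $f^{-1/(\nu+2)}$ grows at least linearly, because $f$ is integrable. As $\nu>1$, the variables $Y$, $W$ and $\varphi(W)$ are integrable.

Redefine $H(k,w)=\max\{y:\Gamma(y,w)^{-1/(\nu+1)}\le k\}$, which is concave for $k>\varphi(w)$. Let $\rho$ satisfy $\Pr(\rho>t)=t^{-(\nu+1)}$ for $t\ge1$. The top part with $W$-density $k^{-(\nu+1)}$ has mean $E\,H(k\rho,w)$, which is concave on $\mathcal E$. The proofs of Theorem 2.1(a) and Corollary 2.2 now apply with $\ell^{-(\nu+1)}$ in place of $e^{-\ell}$.

For attainment, take $Y=\varphi(W)\rho-\ell(W)$ with $\rho$ independent of $W$. Its joint density with $W$ is $(\nu+1)(y+\ell(w))^{-(\nu+2)}$ on $\{y+\ell(w)\ge\varphi(w)\}$, which belongs to the class. Here $\mu_A=\varphi_A/\nu$ and $\mu_C=\varphi_C/\nu$. Within $B$, the event $\{Y>0\}$ has $W$-density $\ell^{-(\nu+1)}$ and conditional mean $\ell/\nu$. It therefore has mass $r$ and mean $(1-\lambda)\mu_A+\lambda\mu_C$. Again $-Y$ gives the other endpoint. ∎

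### A.7 Proof of Theorem 4.3

Here $Y=Y^*(1)$. The women's mean in $\theta$ is identified, so only $\mu^1_{1\cup2}$ matters. The constant $K$ may change from line to line.

**(a) The identified set.** Take any log-concave $f$ that generates the data. Standardize $Y$ to have mean 0 and variance 1 on $P$. Then $\Pr(|Y|\le2)\ge3\varepsilon/4$. The density bound for log-concave variables gives $\mathrm{sd}(Y)\le16/(3\varepsilon)$. Chebyshev's inequality then bounds $|EY|$, so $E|Y|\le K$.

The function $\zeta(y)=\log(1+e^y)$ is the integral of the logistic distribution function, so it is log-concave. It satisfies $\zeta(y)-\zeta(-y)=y$. For either sign, put
$$N(w)=\int\zeta(\pm y)f(y,w)\,dy,\qquad n(u)=\frac{N(G^{-1}(u))}{g(G^{-1}(u))}.$$
The function $N$ is log-concave, and $\int_0^1n=E\zeta(\pm Y)\le K$. By Markov's inequality, the integral of $n$ over any interval of length at least $\varepsilon$ is at least $1/K$.

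Comparing a log-concave function with its tangent exponential gives, almost everywhere,
$$|(\log N)'(w)|\le\frac{N(w)}{\min\{\int_{-\infty}^wN,\ \int_w^\infty N\}}.$$
Apply this to $N$ and to $g$. On $[\varepsilon,1-\varepsilon]$ we obtain $|(\log n)'|\le Kn+1/\varepsilon$. Integrating shows that $\log n$ has oscillation at most $K$ there. Since $\int n\le K$, it follows that $n\le K$, and hence $|n'|\le K$, on that interval.

The function $m\circ G^{-1}$ is the difference of the two functions $n$. In the original units it is therefore $K\sigma$-Lipschitz on $[\varepsilon,1-\varepsilon]$. Consequently $|\mu_4^1-\mu_{12}^1|\le K\sigma(\pi_4+\pi_{12})$. Thus
$$\mu_{1\cup2}^1=\frac{p_3\mu_P^1-\pi_4\mu_4^1}{p_2}$$
lies within $K\sigma\omega$ of the identified number $(p_3\mu_P^1-\pi_4\mu_{12}^1)/p_2$.

**(a) The closed-form interval.** Take $(A,B,C)=(1\cup2,4,12)$. On $B$ we have $\alpha\le K$, $\tilde\alpha\ge\varepsilon/2$ and $\gamma\le(\pi_4+\pi_{12})/\varepsilon$. Hence
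$$\kappa\le(1-\Lambda^-)\alpha+\gamma\le K(\pi_4+\pi_{12}).$$
By (6), the trimmed mass $s=\pi_4-r$ is at most $K\omega$. The interval has length at most $\{R_P^+(s)-R_P^-(s)\}/p_2$.

For any type $Q$ with wage standard deviation $\sigma_Q$, the exponential tail bound gives
$$R_Q^+(s)-R_Q^-(s)\le K\sigma_Q\,s\log(e\pi_Q/s). \tag{7}$$
The claim follows.

**(b)** Let $c_j=G^{-1}(p_j)$. These points lie in $M=[G^{-1}(\varepsilon),G^{-1}(1-\varepsilon)]$. Fix smooth, compactly supported functions $a$, $\chi$ and $b_0$ such that:

- $\int a=0$ and $\int ya(y)\,dy=1$;
- $\chi=1$ on $M$;
- $\int b_0=1$, and $b_0$ is supported to the left of $M$.

Put
$$b(w)=\Big(w-\frac{c_3+c_4}2\Big)\chi(w)-x\,b_0(w),$$
where $x$ is chosen so that $\int_{-\infty}^{c_3}b=0$. Also $\int_{c_3}^{c_4}b=0$. The support and the $C^2$ norm of $b$ are bounded uniformly in the employment rates.

By regularity and compactness, $\tilde f=f+t\,a(y)b(w)$ is a log-concave density for some $t>0$ that does not depend on these rates. It has the same link as $f$, and the same $F_P^1$ and $F_{12}^1$. So it generates the same data. It changes $\mu^1_{1\cup2}$ by
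$$\frac t{p_2}\int_{-\infty}^{c_2}b=\frac{t(c_3-c_2)(c_4-c_2)}{2p_2}\ge\frac{t\,\omega}{2(\sup g)^2}.$$

**(c)** Take $A=(u_0,u_1)$, $B=(u_1,p)$, $C=(u_2,u_3)$ and $Q=(u_1,u_2)$. The distributions of $A$, $Q$, $C$ and $(0,u_1)$ are identified, so only $\pi_B\mu_B$ is unknown.

The draw $W'$ of Section A.2 has mean $w$ and lies within $K\eta$ of $w$. Taylor's formula gives $\ell(w)-\varphi(w)\le K\eta^2$, so $\pi_B-r\le K\eta^3$. Corollary 2.2(c) and (7), with $\pi_Q=\eta$, give the upper bound.

For the lower bound, let $c=G^{-1}(p)$ and $\delta=\eta/(4\sup g)$. Then $(c-\delta,c+\delta)\subset G^{-1}(Q)$. Fix a smooth function $b_1$ supported in $(0,1)$ with integral one, and put
$$b(w)=\delta^2\Big\{b_1\Big(\frac{w-c}\delta+1\Big)-b_1\Big(\frac{w-c}\delta\Big)\Big\}.$$
This function has a uniformly bounded $C^2$ norm and integrates to zero over every observed cell. As in (b), $f+t\,a(y)b(w)$ is log-concave for a fixed $t>0$, has the same link, and generates the same data. It changes $E[Y^*(1)\mid V<p]$ by $t\delta^3/p\ge k\eta^3$. ∎
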